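# EXTENSION CONSTANTS WHICH NO RENORMING CAN LOWER AND APPLICATIONS TO VECTORIAL DUALITY

Claude

*Autonomous unpublished manuscript*

**Introduction.** In the duality theory of Zălinescu [22], multipliers are first found as linear operators into a space $Z$ with the least upper bound property, and are made continuous afterwards. Under relative interior conditions the second step needs an extension theorem, which is obtained there for normal cones having interior points ([22, Ths. 4.2, 4.4]). Recall that a Banach space is a *$P_\lambda$-space* if operators into it extend from any subspace with norm multiplied by at most $\lambda$, and is *injective* if this holds for some $\lambda$. For a Banach space, the hypotheses of [22] provide an equivalent norm with $\lambda=1$. The $P_1$-spaces are the spaces $C(K)$ with $K$ extremally disconnected ([6], [12], [16]), and it is a classical question whether they exhaust the injective spaces up to isomorphism (see [3], [18]). We ask whether a much weaker statement holds: *is there any constant $\lambda$ such that every injective Banach space is isomorphic to a $P_\lambda$-space?*

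The main result is Theorem 3.3. It gives, in ZFC, an order complete Banach lattice which is a $P_2$-space and is isomorphic to no $P_\lambda$-space with $\lambda<2$. If there are $d-1$ indestructibly measurable cardinals (Definition 1.1), the same holds with $2^d$ in place of $2$. Hence, provided that infinitely many supercompact cardinals are consistent with ZFC, the existence of a universal constant cannot be proved. We do not know whether large cardinals are needed for the constants greater than $2$.

The closest earlier lower bounds concern a fixed norm. Amir [1] and Isbell and Semadeni [8] proved that a space of continuous functions which, with its usual norm, is a $P_\lambda$-space for some $\lambda<2$ is a $P_1$-space. Larger constants were studied by Wolfe [21]. The spaces with prescribed constants of Kania and Lewicki [11] are isomorphic to $\ell_\infty$. On the isomorphic side, Haydon [7] proved that injective biduals are isomorphic to $P_1$-spaces. We borrow from Rosenthal [18] the use of chain conditions as isomorphic invariants, from Galvin [4] the passage from colourings to Boolean algebras, and from James [9] a stabilization argument. The local analysis of operators is in the spirit of [13]. Measurable cardinals are suggested by their known connection with extremal disconnectedness ([5]).

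There are four sections. Section 1 collects the tools. Section 2 gives a lower bound which applies to all equivalent norms at once. In Section 3 we construct the first example and an operation which doubles the constant. Section 4 returns to vectorial duality.

**1. Preliminary Definitions and Results.** Spaces are real, and operators between Banach spaces are linear and bounded. An extremally disconnected compact Hausdorff space $K$ is called *Stonean*. We use the following standard facts about such a $K$. The space $C(K)$ is an order complete $P_1$-space, and the range of a projection of norm at most $\lambda$ on it is a $P_\lambda$-space. Bounded continuous functions on a dense open subset of $K$ extend continuously to $K$. Every operator $T:C(L)\to C(K)$ has a modulus $|T|$, of the same norm. The closed order dense ideals of $C(K)$ are the spaces $C_0(\Omega)$ with $\Omega\subset K$ open and dense; they are order complete.

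Elements of a Boolean algebra $B$ are identified with clopen subsets of its Stone space, and $C(B)$ denotes the continuous functions on that space. A homomorphism $h:B\to A$ induces a lattice homomorphism $C(B)\to C(A)$ of norm one, also denoted by $h$. It is *$\kappa$-complete* if it preserves meets of fewer than $\kappa$ elements. A complete algebra $B$ is *$\kappa$-distributive* if fewer than $\kappa$ dense, downward closed subsets of $B\setminus\{0\}$ always have a dense intersection. This property passes to complete subalgebras. For forcing and large cardinals we refer to [10].

**Proposition 1.1.** *Let $B$ be complete, $h:B\to A$ a homomorphism and $A_0$ a dense subalgebra of $A$. Every homomorphism $e_0:A_0\to B$ with $he_0=\mathrm{id}$ extends to a homomorphism $e:A\to B$ with $he=\mathrm{id}$.*

*Proof.* Extend $e_0$ by Sikorski's theorem [20]. For $a\in A$, the element $he(a)$ majorizes all members of $A_0$ below $a$, so $he(a)\geq a$. Apply this also to the complement of $a$. ∎

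**Proposition 1.2.** *Let $K$ be Stonean, $T$ a positive operator on $C(K)$ and $\eta>0$. Every nonempty clopen set contains a nonempty clopen set $O$ such that*
$$T1_{O\setminus O'}\leq\eta\ \text{ on }O'\quad\text{for all clopen }O'\subset O.\tag{1.1}$$
*Property (1.1) passes to clopen subsets of $O$.*

*Proof.* Otherwise we find nonempty clopen sets $O_0\supset O_1\supset\cdots$ with $T1_{O_k\setminus O_{k+1}}>\eta$ on $O_{k+1}$. Then $T1\geq m\eta$ on $O_m$ for every $m$, which is impossible. The last assertion follows from positivity. ∎

**Definition 1.1.** *An uncountable cardinal $\kappa$ is indestructibly measurable if it is measurable and remains so after forcing with any partial order in which directed sets of cardinality less than $\kappa$ have lower bounds.*

**Theorem 1.1** ([15], [2]). *If ZFC is consistent with the existence of infinitely many supercompact cardinals, then it is consistent with the existence of infinitely many indestructibly measurable cardinals.*

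The next result is a theorem of ZFC, usually written $\mathrm{Pr}_1(\kappa^{++},\kappa^{++},\kappa^{++},\kappa)$.

**Theorem 1.2** ([19]; see also [17]). *Let $\kappa$ be an infinite regular cardinal and $\chi=\kappa^{++}$. There is a colouring $\varphi:[\chi]^2\to\chi$ with the following property. For every $\gamma<\chi$, any family of $\chi$ pairwise disjoint nonempty subsets of $\chi$, each of cardinality less than $\kappa$, has distinct members $s,s'$ with $\varphi\equiv\gamma$ on $s\times s'$.*

If moreover $\kappa^{<\kappa}=\kappa$, then $(\kappa^+)^{<\kappa}=\kappa^+$ and $\chi^{<\kappa}=\chi$. The $\Delta$-system lemma [14] then applies: among $\chi$ sets of cardinality less than $\kappa$ there are $\chi$ whose pairwise intersections all equal one set, the *root*. We also use the Dushnik–Miller theorem [10]: a graph on $\chi$ vertices has an independent set of cardinality $\chi$ or an infinite complete subgraph.

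**2. Estimates for All Equivalent Norms.** By a *pair* $(K,Z)$ we mean a Stonean space $K$ together with a closed order dense ideal $Z=C_0(\Omega)$ of $C(K)$.

Let $S$ be an operator on $C(K)$. A nonempty clopen set $O$ is *good* for $S$ if $S1_{O'}\geq1$ on $O'$ for every clopen $O'\subset O$. We call $S$ *dominant* on a clopen set $W$ if each nonempty clopen subset of $W$ contains a good set. The set $W$ is *$n$-heavy* if every operator on $C(K)$ which factors through $Z$ and is dominant on $W$ has norm at least $n$. No bound is imposed on the two factors. A clopen set containing an $n$-heavy set is $n$-heavy.

**Definition 2.1.** *The pair $(K,Z)$ is an $n$-pair if there is a projection of $C(K)$ onto $Z$ of norm at most $n$, and every finite clopen cover of $K$ has an $n$-heavy member.*

**Theorem 2.1.** *Let $(K,Z)$ be a pair, $X$ a $P_\lambda$-space containing an isomorphic copy of $Z$, and $0<\theta<1$. There exist a clopen cover $K_1,\dots,K_N$ of $K$ and operators $S_1,\dots,S_N$ on $C(K)$ such that $S_t$ factors through $X$, is dominant on $K_t$, and satisfies $\|S_t\|\leq\lambda/\theta$.*

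*Proof.* Embed $X$ isometrically in $\ell_\infty(\Gamma)$, and let $P$ be a projection onto $X$ with $\|P\|\leq\lambda$. Let $U:Z\to X$ be an isomorphic embedding, and extend $U^{-1}$ to $V:\ell_\infty(\Gamma)\to C(K)$. The functional $f\mapsto Uf(\gamma)$ is given by a measure $m_\gamma$ on $\Omega$. Put
$$Mf(\gamma)=\int_\Omega f\,d|m_\gamma|,\qquad f\in C(K).$$
Then $M$ is positive, $\|M\|=\|U\|$, and $|Uf|\leq M|f|$ for $f\in Z$. Fix
$$\varepsilon=\frac{1-\theta}{5},\qquad\delta=\frac{\varepsilon}{\lambda\|V\|},\qquad N>\frac{2\lambda\|U\|}{\delta\varepsilon}.$$

By transfinite recursion we choose disjoint nonempty clopen sets $O_\alpha\subset\Omega$, numbers $t(\alpha)\in\{1,\dots,N\}$, sets $G_\alpha\subset\{M1_{O_\alpha}>\delta/2\}$, and contractions $R_\alpha:C(K)\to\ell_\infty(\Gamma)$, $\Phi_\alpha:\ell_\infty(\Gamma)\to C(K)$, such that:

*a)* the sets $G_\alpha$ with the same $t(\alpha)$ are disjoint;

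*b)* $R_\alpha f$ depends only on $f|_{O_\alpha}$ and vanishes outside $G_\alpha$;

*c)* $\Phi_\alpha PR_\alpha1_{O'}\geq\theta$ on $O'$ for every clopen $O'\subset O_\alpha$.

Suppose this is done for $\alpha<\beta$ and the union of the $O_\alpha$ is not dense. Take a nonempty clopen set $W\subset\Omega$ disjoint from this union. Let $H_t$ be the union of the $G_\alpha$ with $t(\alpha)=t$. Since the $O_\alpha$ are disjoint,
$$\sum_{t=1}^N1_{H_t}\leq2\|U\|/\delta.\tag{2.1}$$

Let $\tau$ be the supremum of the numbers $r$ for which there are a contraction $\Phi:\ell_\infty(\Gamma)\to C(K)$ and a nonempty clopen $O\subset W$ with
$$\Phi U1_{O'}\geq r\ \text{ on }O'\quad\text{for all clopen }O'\subset O.\tag{2.2}$$
Using $V/\|V\|$ we see that $1/\|V\|\leq\tau\leq\|U\|$. Choose $\Phi_\beta$ and $O$ satisfying (2.2) with $r=(1-\varepsilon)\tau$, and put $\Theta=\Phi_\beta P$. Thus $\Theta U=\Phi_\beta U$ and $\|\Theta\|\leq\lambda$. After shrinking $O$, Proposition 1.2 gives
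$$|\Theta|M1_{O\setminus O'}\leq\varepsilon\delta/2\ \text{ on }O'\quad\text{for all clopen }O'\subset O.\tag{2.3}$$

Let $G=\{M1_O>\delta\}$ and $\Theta'u=1_O\Theta(1_Gu)$. For clopen $O'\subset O$ we have $|U1_{O'}|\leq\delta$ outside $G$, whence
$$\Theta'U1_{O'}\geq(1-\varepsilon)\tau-\lambda\delta\geq(1-2\varepsilon)\tau\quad\text{on }O'.$$
Applying the definition of $\tau$ to $\Theta'/\|\Theta'\|$ yields $\|\Theta'\|\geq1-2\varepsilon$. So there are $p\in O$ and $g_0$ with $|g_0|\leq1_G$ and $\Theta g_0(p)>1-3\varepsilon$. By (2.1), some $t$ satisfies $|\Theta|1_{H_t}(p)<\varepsilon$. Put $t(\beta)=t$ and $g=g_01_{\Gamma\setminus H_t}$. Let $O_\beta\subset O$ be a clopen neighbourhood of $p$ on which $\Theta g>1-4\varepsilon$, and define
$$G_\beta=(G\setminus H_t)\cap\{M1_{O_\beta}>\delta/2\},\qquad R_\beta f=g\,\frac{M(f1_{O_\beta})}{M1_{O_\beta}}\ \text{ on }G_\beta,$$
with $R_\beta f=0$ elsewhere. Conditions *a)* and *b)* hold. For clopen $O'\subset O_\beta$,
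$$|g-R_\beta1_{O'}|\leq\frac2\delta\,M1_{O\setminus O'}.$$
On $G_\beta$ this follows from the formula for $R_\beta$. At the other points where $g\neq0$ we have $M1_{O\setminus O_\beta}>\delta/2$, and it holds again. Now (2.3) gives $\Theta R_\beta1_{O'}\geq1-5\varepsilon$ on $O'$, which is *c)*.

The recursion stops when the union of the $O_\alpha$ is dense. Let $\Phi u$ be the continuous function which equals $\Phi_\alpha u$ on each $O_\alpha$. Let $K_t$ be the closure of $\bigcup_{t(\alpha)=t}O_\alpha$, and let $R^t=\sum_{t(\alpha)=t}R_\alpha$ pointwise. Both $\Phi$ and $R^t$ are contractions. By *b)* and *c)*, each $O_\alpha$ with $t(\alpha)=t$ is good for $S_t=\theta^{-1}\Phi PR^t$. ∎

**Corollary 2.1.** *If $(K,Z)$ is an $n$-pair, then $Z$ is a $P_n$-space. If $X$ is a $P_\lambda$-space and each of $X,Z$ embeds isomorphically in the other, then $\lambda\geq n$.*

*Proof.* The first assertion follows from the existence of the projection. A copy of $X$ in $Z$ is complemented, so the operators $S_t$ factor through $Z$. One of the $K_t$ is $n$-heavy. Therefore $\lambda/\theta\geq n$ for all $\theta<1$. ∎

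**3. Construction of the Spaces.** Until the end of the proof of Theorem 3.1, $\kappa$ is either $\omega$ or an indestructibly measurable cardinal. Put $\chi=\kappa^{++}$ and $\Lambda=2^\chi$, and let $\varphi$ be given by Theorem 1.2. Note that $\Lambda^\chi=\Lambda$ and that the cofinality of $\Lambda$ exceeds $\chi$.

Fix sets $C_\alpha\subset\chi$, $\alpha<\Lambda$, none of which is covered by fewer than $\kappa$ of the others. Hausdorff's construction provides them: identify the set of colours with the set of pairs $(s,t)$, where $t\subset s\subset\chi$ and $|s|<\kappa$, and associate with each $I\subset\chi$ the set of all pairs $(s,I\cap s)$.

Call $y\subset\Lambda\times\chi$ *admissible* if
$$(\alpha,\xi),(\alpha,\xi')\in y,\ \ \xi\neq\xi'\quad\Rightarrow\quad\varphi(\xi,\xi')\notin C_\alpha.$$
Let $Y$ be the space of admissible sets, with the base of clopen sets
$$[p,q]=\{y\in Y\mid p\subset y,\ y\cap q=\emptyset\},$$
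where $p$ is admissible, $p\cap q=\emptyset$ and $|p\cup q|<\kappa$. We say that $[p,q]$ *involves* the first coordinates of the members of $p\cup q$.

If fewer than $\kappa$ basic sets meet pairwise, their intersection is again a basic set. Consequently the forcing by basic sets is of the kind considered in Definition 1.1. Also, fewer than $\kappa$ nowhere dense sets have a nowhere dense union, and the algebra $A$ of regular open subsets of $Y$ is $\kappa$-distributive. Put $a_{\alpha\xi}=\{y\mid(\alpha,\xi)\in y\}$.

**Proposition 3.1.** *Let $I\subset\chi$ have cardinality $\chi$, and let $O_\xi$, $\xi\in I$, be basic sets not involving $\alpha$. There is an infinite $I'\subset I$ such that $O_\xi\cap O_{\xi'}\neq\emptyset$ and $a_{\alpha\xi}\cap a_{\alpha\xi'}=\emptyset$ for all distinct $\xi,\xi'\in I'$. In particular, $A$ has no antichain of cardinality $\chi$.*

*Proof.* Write $O_\xi=[p_\xi,q_\xi]$. Choose sets $r_\xi\not\ni\alpha$ and $s_\xi\ni\xi$, of cardinality less than $\kappa$, with $p_\xi\cup q_\xi\subset r_\xi\times s_\xi$. Passing to a subset of $I$ of cardinality $\chi$, we may assume that $(r_\xi)$ and $(s_\xi)$ are $\Delta$-systems with roots $r$ and $s$, that $\xi\notin s$, and that the traces of $p_\xi$ and $q_\xi$ on $r\times s$ do not depend on $\xi$. Then $p_\xi\cap q_{\xi'}=\emptyset$ for all $\xi,\xi'$.

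Take $\gamma\in C_\alpha\setminus\bigcup_{\beta\in r}C_\beta$. Join $\xi$ to $\xi'$ when $\varphi\equiv\gamma$ on $(s_\xi\setminus s)\times(s_{\xi'}\setminus s)$. Theorem 1.2 and the Dushnik–Miller theorem give an infinite complete subgraph $I'$.

Let $\xi,\xi'\in I'$ be distinct. Since $\varphi(\xi,\xi')=\gamma\in C_\alpha$, the sets $a_{\alpha\xi}$ and $a_{\alpha\xi'}$ are disjoint. To see that $p_\xi\cup p_{\xi'}$ is admissible, take $(\beta,\zeta)\in p_\xi$ and $(\beta,\zeta')\in p_{\xi'}$ with $\zeta\neq\zeta'$. Then $\beta\in r$. If $\zeta$ or $\zeta'$ is in $s$, both points belong to one of the two admissible sets. Otherwise $\varphi(\zeta,\zeta')=\gamma\notin C_\beta$.

For the last assertion, note that any $\chi$ basic sets leave some $\alpha<\Lambda$ uninvolved. ∎

**Theorem 3.1.** *Let $\kappa$ be $\omega$ or indestructibly measurable. There exist a $\kappa$-distributive complete Boolean algebra $B$ with $|B|\leq\Lambda$, and homomorphisms $h:B\to A$, $e:A\to B$, with the following properties.*

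*(i) $h$ is $\kappa$-complete, $he=\mathrm{id}$, and the kernel of $h$ is dense in $B$.*

*(ii) Let $(T_j)$ be a uniformly bounded family of fewer than $\kappa$ operators on $C(B)$ with $hT_j=0$. Let $b,b_0\in B$, $h(b_0)=0$, and suppose that either $h(b)\neq0$ or $0\neq b\leq b_0$. For every $\eta>0$ there is $f\in C(B)$ such that $0\leq f\leq1_b$, $f=1$ on a nonempty clopen set, and $|T_jf|\leq\eta$ outside $b_0$ for all $j$.*

*Proof.* Let $D=A^\kappa$ be the regular open algebra of $\kappa\times Y$, where $\kappa$ is discrete. We identify $A$ with the constant families and put $c_i=\{i\}\times Y$.

By the assumption on $\kappa$, there is an $A$-name $\dot{\mathcal U}$ for a nonprincipal ultrafilter on $\kappa$ closed under intersections of fewer than $\kappa$ sets. (For $\kappa=\omega$ any nonprincipal ultrafilter will do.) Each $d=(d_i)\in D$ determines a name $\dot d$ for a subset of $\kappa$, with $[\![i\in\dot d]\!]=d_i$. Put
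$$h(d)=[\![\dot d\in\dot{\mathcal U}]\!].$$
Then $h:D\to A$ is a $\kappa$-complete homomorphism, $h(a)=a$ for $a\in A$, and $h(c_i)=0$. This is the only place in the construction where forcing is used.

For $J\subset\Lambda$, let $D_J$ consist of the joins of sets $\{i\}\times O$, with $O$ basic and involving only members of $J$. It is a complete subalgebra, because $Y$ is the product of the analogous spaces for $J$ and $\Lambda\setminus J$. This product structure also gives
$$d\wedge a_{\alpha_1\xi_1}\wedge\cdots\wedge a_{\alpha_m\xi_m}\neq0\quad\text{for }0\neq d\in D_J\text{ and distinct }\alpha_k\notin J.\tag{3.1}$$
By Proposition 3.1, antichains of $D$ have cardinality less than $\chi$. Hence $|D|\leq\Lambda$, and each element belongs to some $D_J$ with $J$ bounded in $\Lambda$.

List $D$ as $(d^\alpha)_{\alpha<\Lambda}$, each element occurring cofinally often. Define recursively $B_\alpha$ as the complete subalgebra of $D$ generated by all $c_i$ and all $b_{\beta\xi}$ with $\beta<\alpha$, and then put
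$$v_\alpha=\begin{cases}d^\alpha&\text{if }d^\alpha\in B_\alpha\text{ and }h(d^\alpha)=1,\\1&\text{otherwise,}\end{cases}\qquad b_{\alpha\xi}=v_\alpha\wedge a_{\alpha\xi}.$$
Let $B=\bigcup_{\alpha<\Lambda}B_\alpha$. Every join in $D$ is a join of fewer than $\chi$ of its terms, so $B$ is a complete subalgebra and is $\kappa$-distributive. Each $v\in B$ with $h(v)=1$ equals $v_\alpha$ for cofinally many $\alpha$.

We claim that
$$b\setminus v_\alpha\in D_{\Lambda\setminus\{\alpha\}}\quad\text{for all }b\in B,\ \alpha<\Lambda.\tag{3.2}$$
By induction, $B_\alpha\subset D_{\{\beta\mid\beta<\alpha\}}$, so $v_\alpha\in D_{\Lambda\setminus\{\alpha\}}$. For fixed $\alpha$, the elements of $D$ satisfying (3.2) therefore form a complete subalgebra. It contains the $c_i$, the $b_{\alpha\xi}$, and the $a_{\beta\xi}$ with $\beta\neq\alpha$. By induction on $\beta$ it contains every $B_\beta$, as claimed.

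(*i*) The $c_i$ have join $1$, so the kernel of $h|_B$ is dense. Define $\rho:\kappa\times Y\to Y$ by
$$\rho(i,y)=\{(\alpha,\xi)\in y\mid(i,y)\in v_\alpha\}.$$
Then $\rho^{-1}(a_{\alpha\xi})=b_{\alpha\xi}$. Hence $\rho^{-1}[p,q]$ differs by a nowhere dense set from
$$\bigwedge_{(\alpha,\xi)\in p}b_{\alpha\xi}\ \wedge\bigwedge_{(\alpha,\xi)\in q}\neg b_{\alpha\xi}\ \in B.$$
Taking inverse images modulo nowhere dense sets thus defines a homomorphism $e_0:A_0\to B$, where $A_0$ is the dense subalgebra generated by the basic sets. Since $h(b_{\alpha\xi})=a_{\alpha\xi}$ and $h$ is $\kappa$-complete, $he_0=\mathrm{id}$. Proposition 1.1 gives $e$.

(*ii*) We first show that for every $\alpha$ there is $\xi$ with
$$|T_j1_{b\wedge b_{\alpha\xi}}|\leq\eta/2\quad\text{outside }v_\alpha,\text{ for all }j.\tag{3.3}$$
If not, for each $\xi$ there are an index $j_\xi$ and a nonzero $w_\xi\in B$, disjoint from $v_\alpha$, on which $|T_{j_\xi}1_{b\wedge b_{\alpha\xi}}|>\eta/2$. By (3.2), $w_\xi$ contains a set $\{i_\xi\}\times O_\xi$ with $O_\xi$ basic and not involving $\alpha$. The pair $(i_\xi,j_\xi)$ takes one value $(i,j)$ for $\chi$ indices. For every $m$, Proposition 3.1 selects $m$ of them for which the $w_\xi$ have a nonzero meet and the $b_{\alpha\xi}$ are pairwise disjoint. Applying $T_j$ to a suitably signed sum of the functions $1_{b\wedge b_{\alpha\xi}}$ gives $\|T_j\|\geq m\eta/2$, a contradiction.

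Choose a bounded $J\subset\Lambda$ with $b,h(b)\in D_J$. We construct $1=u_1\geq u_2\geq\cdots\geq b_0$ in $B$, with $h(u_k)=1$. Given $u_k$, take $\alpha_k\notin J$, different from the preceding indices, with $v_{\alpha_k}=u_k$. Take $\xi_k$ as in (3.3), and put $z_k=b\wedge b_{\alpha_k\xi_k}$. Since $hT_j1_{z_k}=0$, we have $|T_j1_{z_k}|\leq\eta/2$ on some element whose image under $h$ is $1$. By $\kappa$-completeness, one such element $w$ serves for all $j$. Put $u_{k+1}=b_0\vee(u_k\wedge w)$.

Outside $b_0$, the function $|T_j1_{z_k}|$ can exceed $\eta/2$ only on $u_k\setminus u_{k+1}$, and these sets are disjoint. So $f=m^{-1}\sum_{k=1}^m1_{z_k}$ satisfies
$$|T_jf|\leq\eta/2+m^{-1}\sup_j\|T_j\|\leq\eta\quad\text{outside }b_0$$
when $m$ is large. It remains to see that $z=z_1\wedge\cdots\wedge z_m\neq0$. If $b\leq b_0$, then $z=b\wedge\bigwedge_ka_{\alpha_k\xi_k}$. In the other case, $h(z)=h(b)\wedge\bigwedge_ka_{\alpha_k\xi_k}$. In both cases (3.1) applies. ∎

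**Corollary 3.1.** *There exists, in ZFC, a $2$-pair $(K,Z)$ with $|K|$ smaller than every strongly inaccessible cardinal.*

*Proof.* Take $\kappa=\omega$. Let $K$ be the Stone space of $B$, and $Z=\{f\in C(B)\mid hf=0\}$. This is a pair, and $I-eh$ is a projection onto $Z$ of norm at most $2$.

Every finite clopen cover has a member $b$ with $h(b)\neq0$. Let $S=S_2S_1$ be dominant on $b$, where $S_1:C(K)\to Z$ and $S_2:Z\to C(K)$. Theorem 3.1 (*ii*), with $b_0=0$, gives $f$ with $0\leq f\leq1_b$ and $\|S_1f\|\leq\eta$, which equals $1$ on a set $O$ good for $S$. The function $2\cdot1_O-f$ has norm one, and its image under $S$ is at least $2-\eta\|S_2\|$ on $O$. Hence $b$ is $2$-heavy. ∎

**Theorem 3.2.** *Let $(K,Z)$ be an $n$-pair and let $\kappa>|K|$ be indestructibly measurable. Then there is a $2n$-pair $(K',Z')$ with $|K'|$ smaller than every strongly inaccessible cardinal above $\kappa$.*

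*Proof.* Take $A,B,h,e$ from Theorem 3.1. As $\kappa$ is strongly inaccessible, $|C(K)|<\kappa$.

*The pair.* Let $C(K)[B]$ consist of the bounded, locally constant $C(K)$-valued functions defined on dense open subsets of the Stone space of $B$. Two functions are identified if they agree on a dense open set. Such a function $u$ is described by the partition of unity $([u=g])_{g\in C(K)}$ in $B$.

This vector lattice has an order unit, and it is order complete. Indeed, for a nonempty norm bounded family $\mathcal F$, put $b_g=\bigvee_{u\in\mathcal F}[u=g]$. By distributivity, the nonzero elements $b$ which for each $g$ lie below $b_g$ or are disjoint from it form a dense set. The supremum of $\mathcal F$ takes on such a $b$ the value $\sup\{g\mid b\leq b_g\}$.

Thus $C(K)[B]=C(K')$ with $K'$ Stonean, and $|K'|$ has the stated bound. The clopen subsets of $K'$ correspond to the functions whose values are indicators. In particular every nonempty clopen set contains a nonempty *rectangle* $O\times b$, with $O$ clopen in $K$ and $b\in B$.

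By distributivity, each $f\in C(B)$ is locally constant on a dense open set. So the product $g\otimes f\in C(K')$ is defined for $g\in C(K)$. Evaluation of the values at $q\in K$ defines a positive contraction $\pi_q:C(K')\to C(B)$, and $\|u\|=\sup_q\|\pi_qu\|$.

Define $C(K)[A]$ likewise. Since $h$ is $\kappa$-complete, the formula $[\tilde hu=g]=h([u=g])$ defines a unital lattice homomorphism $\tilde h:C(K)[B]\to C(K)[A]$. It commutes with operators applied to the values, and $h\pi_q=\pi_q\tilde h$. Finite unions of rectangles $O\times a$ form a dense subalgebra of the clopen algebra associated with $C(K)[A]$. Proposition 1.1, applied to $O\times a\mapsto O\times e(a)$, gives a contraction $\tilde e:C(K)[A]\to C(K)[B]$ with $\tilde h\tilde e=I$. Put
$$Z'=\{u\in C(K)[B]\mid u\text{ has values in }Z,\ \tilde hu=0\}.$$
This is an order dense ideal. Let $P$ be a projection onto $Z$ with $\|P\|\leq n$, and let it act on the values. Then $P(I-\tilde e\tilde h)$ is a projection onto $Z'$ of norm at most $2n$. In particular $Z'$ is closed.

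*Local form of operators.* Let $S$ be an operator on $C(K')$. We claim that for a dense, downward closed set of nonzero $b\in B$ there is an operator $s$ on $C(K)$ with
$$S(g\otimes f)=sg\otimes f\ \text{ on }b\quad\text{for all }g\in C(K)\text{ and all }f\in C(B)\text{ supported in }b.\tag{3.4}$$
Apply Proposition 1.2 to the operators $f\mapsto\pi_q|S|(1\otimes f)$, $q\in K$, with $\eta=1,1/2,1/3,\dots$. By distributivity we obtain densely many $b$ such that $|S|(1\otimes1_{b\setminus b'})=0$ on $b'$ for all $b'\leq b$. Then $S(g\otimes1_{b'})$ equals $S(g\otimes1_b)$ on $b'$ and vanishes on $b\setminus b'$. Using distributivity again, pass to a nonzero element below $b$ on which each $S(g\otimes1_b)$ is constant, and call this constant $sg$. Formula (3.4) holds on that element for indicators $f$, hence for all $f$ by linearity and continuity.

*Heavy sets.* Consider a finite clopen cover of $K'$. Its indicators take jointly fewer than $\kappa$ values, so they are all constant on some $b$ with $h(b)\neq0$. These constants describe a clopen cover of $K$, which has an $n$-heavy member $W$. It suffices to prove that $W\times b$ is $2n$-heavy.

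Let $S=S_2S_1$ be dominant on $W\times b$, with $S_1:C(K')\to Z'$. Extend $S_2$ to an operator on $C(K')$. The operators
$$T_{g,q}f=\pi_qS_1(g\otimes f),\qquad\|g\|\leq1,\ q\in K,$$
satisfy the assumptions of Theorem 3.1 (*ii*). Taking $b_0=0$, we find $f$ with $0\leq f\leq1_b$, equal to $1$ on some $b_1\neq0$, such that
$$\|S_1(g\otimes f)\|\leq\eta\quad\text{whenever }\|g\|\leq1.\tag{3.5}$$

For each nonempty clopen $O\subset W$, consider the nonzero $b'\leq b$ such that $O_1\times b'$ is good for $S$ for some nonempty clopen $O_1\subset O$. They form a downward closed set, dense below $b$, and there are fewer than $\kappa$ such sets. Choose a nonzero $b_2\leq b_1$ belonging to all of them, with $h(b_2)=0$, on which $S,S_1,S_2$ have local forms $s,s_1,s_2$ as in (3.4). Then $s$ is dominant on $W$, and $s_1$ has values in $Z$.

We show that $s=s_2s_1$. Apply Theorem 3.1 (*ii*) to the same operators, with $b_2$ in the role of both $b$ and $b_0$, and with any $\eta'>0$. We obtain $f'$, supported in $b_2$ and equal to $1$ on some $b_3\neq0$, such that
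$$\|S_1(g\otimes f')-s_1g\otimes f'\|\leq\eta'\quad\text{whenever }\|g\|\leq1.$$
Indeed, the difference vanishes on $b_2$ and equals $S_1(g\otimes f')$ outside $b_2$. Applying $S_2$ and restricting to $b_3$ gives $\|s-s_2s_1\|\leq\eta'\|S_2\|$. Hence $s=s_2s_1$ factors through $Z$. As $W$ is $n$-heavy, $\|s\|\geq n$.

Finally, for $\|g\|\leq1$ the element $g\otimes(2\cdot1_{b_2}-f)$ has norm at most one. By (3.4) and (3.5), its image under $S$ differs on $b_2$ from $2sg$ by at most $\eta\|S_2\|$. Thus $\|S\|\geq2n-\eta\|S_2\|$, and $\eta$ was arbitrary. ∎

**Theorem 3.3.** *Let $d\geq1$, and suppose that there are at least $d-1$ indestructibly measurable cardinals (for $d=1$ nothing is assumed). Then there is an order complete Banach lattice $Z_d=C_0(\Omega_d)$ such that:*

*(i) $Z_d$ is a $P_{2^d}$-space;*

*(ii) $Z_d$ is isomorphic to no $P_\lambda$-space with $\lambda<2^d$. More generally, no such space both contains an isomorphic copy of $Z_d$ and embeds isomorphically in $Z_d$.*

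*Proof.* Start from Corollary 3.1 and apply Theorem 3.2 to the given cardinals in increasing order. This yields a $2^d$-pair, to which Corollary 2.1 applies. ∎

*Remark 3.1.* An infinite dimensional injective space contains a complemented copy of $\ell_\infty$ (see [3]). So $Z_d$ is isomorphic to $Z_d\oplus\mathbb R$, and hence to the space of continuous functions on the one-point compactification of $\Omega_d$. The examples may therefore be taken among the spaces $C(L)$, $L$ compact.

**4. Applications.** The question of the Introduction receives the following answer.

**Corollary 4.1.** *(i) For every $\lambda<2$, ZFC refutes the statement that all injective Banach spaces are isomorphic to $P_\lambda$-spaces.*

*(ii) If there are infinitely many indestructibly measurable cardinals, this statement is false for every $\lambda$, even for order complete Banach lattices.*

*(iii) If infinitely many supercompact cardinals are consistent with ZFC, then ZFC does not prove that the statement holds for some $\lambda$.*

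*Proof.* Combine Theorems 3.3 and 1.1. ∎

We now use the notation of [22]. For a subset $F$ of a Fréchet space $X$, ${}^LF$ is its closed affine hull and $\operatorname{ri}F$ its interior in that hull. The conjugate of $f:F\to Z$ is $f^c(T)=\sup\{Tx-f(x)\mid x\in F\}$, defined when the supremum exists.

**Theorem 4.1.** *Let $Z=Z_d$, under the hypothesis of Theorem 3.3.*

*(i) Let $X$ be a Fréchet space and let $f_k:F_k\subset X\to Z$, $k=1,2$, be convex. Suppose that $\operatorname{ri}F_1\cap\operatorname{ri}F_2\neq\emptyset$, that $f_k$ is continuous relative to ${}^LF_k$ at a point of $\operatorname{ri}F_k$, and that ${}^LF_1+{}^LF_2$ is closed. Whenever the infimum exists,*
$$\inf_{x\in F_1\cap F_2}\big(f_1(x)+f_2(x)\big)=\max_T\big(-f_1^c(T)-f_2^c(-T)\big),\tag{4.1}$$
*where $T$ runs over the continuous linear operators for which both conjugates are defined.*

*(ii) The Banach space $Z$ has no order with the least upper bound property whose cone is normal and has interior points.*

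*(iii) For every equivalent norm on $Z$ and every $\lambda<2^d$, there is a problem as in (i), with $X$ Banach, $f_1$ linear of norm one on a closed subspace and $f_2$ zero on its domain, all of whose dual solutions have norm greater than $\lambda$.*

*Proof.* (*i*) We follow the proof of [22, Th. 4.4]. After a translation, $X_k={}^LF_k$ are subspaces. That proof produces an algebraic dual solution $T$ whose restriction to $X_1+X_2$ is continuous, using only the least upper bound property and normality. Both conjugates in (4.1) depend only on this restriction. There is a continuous seminorm $p$ on $X$ with $\|Tx\|\leq p(x)$ on $X_1+X_2$. Passing to the normed quotient defined by $p$ and using the injectivity of $Z$, we extend the restriction continuously to $X$.

(*ii*) If $u$ were an interior point of such a cone, the interval $[-u,u]$ would be the unit ball of an equivalent norm. By the Hahn–Banach–Kantorovich theorem, $Z$ with this norm would be a $P_1$-space, contrary to Theorem 3.3.

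(*iii*) By Theorem 3.3, there is an operator $T_0$ of norm one, from a closed subspace $F_1$ of a Banach space $X$ into $Z$, which has no extension of norm at most $\lambda$. Take $f_1=T_0$, $F_2=\{0\}$ and $f_2=0$. If $f_1^c(T)$ exists, the subspace $(T-T_0)(F_1)$ is bounded above, hence is zero. So every dual solution extends $T_0$. ∎

*Remark 4.1.* Already in ZFC, the space $Z_1$ satisfies the conclusion of [22, Th. 4.4], although no change of its order can make it satisfy the hypotheses. We have not decided whether ZFC alone gives an injective space for which the infimum of the constants over all equivalent norms exceeds $2$, nor whether this infimum can lie strictly between $1$ and $2$.
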